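# Flavour Condensates of Sine-β Dirac Spectra in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The microscopic Dirac spectrum of three-dimensional QCD can be derived from a flavour condensate distributed over a Grassmannian. We ask which other spectra of the Sine-β family have a condensate, in the sense that their finite volume partition function is the Laplace transform of a probability measure on flavour matrices. In each of the three symmetry classes, such a measure exists for every even number of flavours if and only if β is the Dyson index of the class divided by a positive integer $k$. We find the measure explicitly. The condensate is the average of $k$ Goldstone fields which form a Markov chain on the Grassmannian, coupled by the powers $1/k,\dots,(k-1)/k$ of their overlaps. In the unitary class, reversing the signs of these powers gives the Sine-$2k$ spectrum with $k$-fold degenerate levels. This expresses all microscopic correlation functions at even β as Goldstone integrals.

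## 1 Introduction and Summary

In QCD$_3$ with $N=2n$ flavours, the symmetry breaking $U(2n)\to U(n)\times U(n)$ leads to the finite volume partition function [2, 3]

$$Z^{\rm LS}(\mathcal M)=\int dP\ e^{{\rm tr}\,\mathcal M\Gamma},\qquad \Gamma=2P-1. \tag{1.1}$$

Here $P$ runs over the Grassmannian of rank $n$ projectors, $dP$ is the invariant probability measure, and $\mathcal M$ is the rescaled Hermitian mass matrix. Szabo [1] computed the microscopic spectral correlators of the Dirac operator from a supersymmetric extension of (1.1). They are those of the sine process of Dyson index $\beta=2$, weighted by the quark determinants.

In this paper we go in the opposite direction. A Sine-β process exists for every $\beta>0$ [5], and each one has a finite volume partition function. Which of them come from a flavour condensate, and what replaces the Grassmannian when they do?

To make the question precise, let $\varphi_1,\dots,\varphi_L\in(-\pi,\pi]$ have density proportional to $\prod_{i<j}|e^{i\varphi_i}-e^{i\varphi_j}|^\beta$. The unfolded eigenvalues $\lambda_j=L\varphi_j/2$ have density $1/\pi$, as in [1]. Define

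$$Z^\beta_{2n}(\omega)=\lim_{L\to\infty}\frac{\big\langle\prod_{f=1}^{2n}\prod_{j=1}^L\sinh\frac{\omega_f-i\lambda_j}{L}\big\rangle}{\big\langle\prod_{f=1}^{2n}\prod_{j=1}^L\sinh\frac{-i\lambda_j}{L}\big\rangle}. \tag{1.2}$$

The limit exists, as we recall in section 2.

We treat the three symmetry classes together. Let $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, and put

$$\delta=\dim_{\mathbb R}\mathbb F,\qquad \beta_D=4/\delta .$$

The complex class is that of [1]. The quaternionic class describes two colours, and the real class describes adjoint Majorana quarks [4]. Mass matrices lie in the space $H_N$ of Hermitian $N\times N$ matrices over $\mathbb F$, with inner product $(A,B)={\rm Re\,tr}\,AB$. We write $Z^\beta_{2n}(\mathcal M)$ for (1.2) evaluated at the eigenvalues of $\mathcal M$.

We say that Sine-β *has a condensate with $2n$ flavours* if there is a probability measure $\nu$ on $H_{2n}$ such that

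$$Z^\beta_{2n}(\mathcal M)=\int d\nu(\Sigma)\ e^{(\mathcal M,\Sigma)}\qquad\text{for all }\mathcal M\in H_{2n}. \tag{1.3}$$

This is the form of a partition function which is an average over vacua, each with a definite condensate matrix $\Sigma$. If $\nu$ exists, it is unique.

The *overlap* $c(P,P')$ of two projectors of equal rank is the product of the squared cosines of the principal angles between their ranges. On $k$ copies of the Grassmannian we introduce the probability measure

$$d\mu_{k,x}\ \propto\ \prod_{a=1}^{k-1}c(P_a,P_{a+1})^{ax}\ \prod_{a=1}^k dP_a , \tag{1.4}$$

and we put $\Gamma_a=2P_a-1$. Our results are the following.

**Theorem 1.** *In each class, for all integers $n,k\ge1$,*

$$Z^{\beta_D/k}_{2n}(\mathcal M)=\int d\mu_{k,1/k}\ \exp\Big(\mathcal M,\ \frac{\Gamma_1+\dots+\Gamma_k}{k}\Big). \tag{1.5}$$

**Theorem 2.** *In each class, if Sine-β has a condensate with $2n$ flavours, then*

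$$\beta_D/\beta\in\{1,2,\dots,n\}\cup(n,\infty). \tag{1.6}$$

*For $n=1$ this condition is also sufficient.*

Together these show that Sine-β has a condensate for every even number of flavours exactly when $\beta_D/\beta$ is a positive integer. In the class of [1], for example, two flavours exclude all $\beta>2$, and four flavours also exclude all $1<\beta<2$.

**Theorem 3.** *Let $\mathbb F=\mathbb C$. For all integers $n,k\geq1$ and all $\mathcal M\in H_{2n}$,*

$$Z^{2k}_{2nk}(\mathcal M\otimes1_k)=\int d\mu_{k,-1/k}\ e^{{\rm tr}\,\mathcal M(\Gamma_1+\dots+\Gamma_k)}. \tag{1.7}$$

The left-hand side of (1.7) is the $2n$-flavour partition function of a Sine-$2k$ spectrum in which every level is $k$-fold degenerate. From it we obtain all microscopic correlation functions at even β, in eq. (5.3).

These are statements about the functions (1.2). We do not claim that a gauge theory realizes each $k$. At a fixed $n\ge2$ we also do not decide the non-integer values $\beta_D/\beta>n$.

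The functions (1.2) are known to be limits of rectangular Jack polynomials [6], and hence multivariate Bessel functions [7]. They have positive integral representations over interlacing arrays [8], and Selberg-type representations [9, 10]. Those formulas treat the eigenvalues of $\mathcal M$ as the variables and do not give (1.3), whose content lies in the off-diagonal masses. When $k\delta\in\{1,2,4\}$, a measure $\nu$ comes from projecting a Grassmannian over a larger division algebra. Formula (1.5) continues past the point where the division algebras run out.

The closest positivity problem is the Jack case of Haglund's conjecture [12]. Anshelevich and Huang [13] extend it to the conjecture that Jack polynomials of parameter $\alpha_1$ expand positively in those of parameter $\alpha_2$ exactly when $\alpha_2/\alpha_1$ is an integer. They note that necessity follows from the Cauchy identity, and they treat hook shapes for $\alpha_1=1$ and all shapes for $(\alpha_1,\alpha_2)=(1,2),(\frac12,1)$. The existence of $\nu$ is a scaling limit of this problem, for rectangles and $\alpha_2=2/\delta$. We make no statement about the coefficients; we determine the limiting measure itself. Obstructions of the type (1.6) were found by Rösler and Voit [14] for Bessel functions of type B.

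Exponents in arithmetic progression, as in (1.4), also occur in the tridiagonal models of Dumitriu and Edelman [15] and in the block models of Rider and Valkó [16]. To our knowledge, (1.5) and (1.7) are new for general $k$.

The paper is arranged as follows. In section 2 we characterize (1.2) by a first order differential equation. In section 3 we prove Theorem 2 by decoupling heavy quarks. In section 4 we prove Theorem 1 and describe the condensate for many flavours. In section 5 we prove Theorem 3 and derive the spectral correlators. Appendix A contains the duality used in section 5.

## 2 Finite Volume Partition Functions

Decoupling a quark unbalances the two blocks of the Grassmannian. We therefore work from now on with $N=p+q$ flavours, where $p,q\geq1$. We also put $\theta=2/\beta$.

### 2.1 Local Scaling Limit

Let $S$ range over the $p$-element subsets of $\{1,\dots,N\}$. Write $S'\sim S$ if $S'$ is obtained from $S$ by exchanging one element, and set

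$$(\mathcal A\Psi)_S=\sum_{S'\sim S}(\Psi_{S'}-\Psi_S).$$

Let $S_t$, $t>0$, be the process in which each exchange occurs at rate $\theta/t$. That is, $s\mapsto S_{e^s}$ is the stationary Markov chain with generator $\theta\mathcal A$. For $b\in\mathbb C^N$ put $b(S)=\sum_{f\in S}b_f$ and

$$F^\theta_{p,q}(b)=\mathbb E\exp\int_0^1b(S_t)\,dt. \tag{2.1}$$

This is a symmetric entire function. Passing to complements gives

$$F^\theta_{p,q}(b)=e^{\sum_f b_f}F^\theta_{q,p}(-b). \tag{2.2}$$

We have $F^\theta_{p,q}(b)=\sum_S\Psi_S(1)$, where $\Psi_S(t)=\mathbb E\big[1_{\{S_t=S\}}\exp\int_0^tb(S_s)ds\big]$. By scale invariance $\Psi$ is an entire function of $tb$. Its forward equation is

$$t\,\Psi_S'=t\,b(S)\Psi_S+\theta(\mathcal A\Psi)_S,\qquad\Psi_S(0)=\tbinom Np^{-1}. \tag{2.3}$$

This system has only one power series solution, because $\mathcal A\le0$ makes $m-\theta\mathcal A$ invertible for every $m\ge1$. It is a radial form of the Knizhnik–Zamolodchikov system that Matsuo [18] associated with spherical functions.

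Let $\Phi(z)=\prod_j(z-e^{i\varphi_j})$ and $G_L(z)=\big\langle\Phi(0)^{-q}\prod_{f=1}^N\Phi(z_f)\big\rangle$.

**Lemma 1.** *Locally uniformly in $b\in\mathbb C^N$,*

$$G_L(e^{b_1/L},\dots,e^{b_N/L})/G_L(1,\dots,1)\longrightarrow F^\theta_{p,q}(b).$$

*Proof.* By the theorem of Killip and Nenciu [19], $\Phi$ has the law of $\Phi_L$, where $\Phi_0=\Phi_0^*=1$ and

$$\Phi_{j+1}=z\Phi_j-\bar\alpha_j\Phi_j^*,\qquad\Phi_{j+1}^*=\Phi_j^*-\alpha_jz\Phi_j .$$

The $\alpha_j$ are independent and rotation invariant, with $|\alpha_{L-1}|=1$ and $|\alpha_{L-1-m}|^2\sim{\rm Beta}(1,m/\theta)$ for $1\le m<L$.

Put $z_S=\prod_{f\in S}z_f$ and

$$\psi_j(S)=z_S\Big\langle\prod_{f\in S}\Phi_j(z_f)\prod_{f\notin S}\Phi^*_j(z_f)\Big\rangle .$$

Averaging over the phase of $\alpha_j$ gives

$$\psi_{j+1}(S)=z_S\sum_{|S'|=p}\big\langle|\alpha_j|^{2|S\setminus S'|}\big\rangle\,\psi_j(S').$$

Since $\Phi_L(0)=-\bar\alpha_{L-1}$, the last average gives $G_L=\sum_S\psi_{L-1}(S)$. Therefore

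$$G_L(z)=\sum_{S_1,\dots,S_L}\ \prod_{m=1}^Lz_{S_m}\prod_{m=1}^{L-1}\frac{d_m!}{(1+m/\theta)_{d_m}},\qquad d_m=|S_m\setminus S_{m+1}|,$$

where $(a)_d$ is the rising factorial.

Each transfer matrix here is symmetric with constant row sums. The ratio in the lemma is thus $\mathbb E\exp\frac1L\sum_mb(S_m)$, for a Markov chain with uniform marginals and transition matrices $1+\frac\theta m\mathcal A+O(m^{-2})$. The steps $m<\epsilon L$ change the exponent by $O(\epsilon)$. The product over the remaining steps is an Euler scheme for (2.3) on $[\epsilon,1]$. Let $L\to\infty$ and then $\epsilon\to0$. ∎

Since $e^{2\omega/L}-e^{i\varphi_j}=2e^{\omega/L}e^{i\varphi_j/2}\sinh\frac{\omega-i\lambda_j}{L}$, the lemma gives

$$Z^\beta_{2n}(\omega)=e^{-\sum_f\omega_f}\,F^{\theta}_{n,n}(2\omega). \tag{2.4}$$

### 2.2 Rank One

One case can be solved directly. Consider the scale invariant process on $\{1,\dots,r\}$ which jumps to state $i$ at rate $\gamma_i/t$, and let $\gamma=\sum_i\gamma_i$. The analogue of (2.3) is

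$$t\Psi_i'=tb_i\Psi_i+\gamma_i\sum_j\Psi_j-\gamma\Psi_i,\qquad\Psi_i(0)=\gamma_i/\gamma.$$

Its unique power series solution is

$$\Psi_i(t)=\mathbb E\big[w_i\,e^{t\,b\cdot w}\big],\qquad w\sim{\rm Dirichlet}(\gamma_1,\dots,\gamma_r). \tag{2.5}$$

To see this, integrate by parts with the vector field $w_i(e_i-w)$. It is tangent to the faces of the simplex, and its divergence in the Dirichlet measure is $\gamma_i-\gamma w_i$. Hence

$$\mathbb E\big[\big(tw_i(b_i-b\cdot w)+\gamma_i-\gamma w_i\big)e^{tb\cdot w}\big]=0,$$

which is the required equation. In particular,

$$F^\theta_{1,q}(b)=\mathbb E\,e^{b\cdot w},\qquad w\sim{\rm Dirichlet}(\theta,\dots,\theta). \tag{2.6}$$

## 3 Quantization of the Dyson Index

In this section we prove Theorem 2. Fix $\theta$ and $\mathbb F$. Call $(p,q)$ *admissible* if there is a random $X\in H_{p+q}$ such that $\mathbb Ee^{(B,X)}=F^\theta_{p,q}(b)$ for every $B\in H_{p+q}$, where $b$ lists the eigenvalues of $B$. By (2.4), with $\Sigma=2X-1$, condition (1.3) says that $(n,n)$ is admissible.

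### 3.1 Decoupling of Heavy Quarks

**Lemma 2.** *For $q\ge2$ and $b\in\mathbb R^{N-1}$,*

$$\lim_{m\to+\infty}\frac{F^\theta_{p,q}(b,-m)}{F^\theta_{p,q}(0,-m)}=F^\theta_{p,q-1}(b). \tag{3.1}$$

*Proof.* Let $\eta_t=1_{\{N\in S_t\}}$. Let $\mathbb Q_m$ be the law of the process reweighted by $\exp(-m\int_0^1\eta_t\,dt)$ and normalized. With $b_N=0$, the ratio in (3.1) is the $\mathbb Q_m$-expectation of $\exp\int_0^1b(S_t)dt$.

The process $\eta$ is Markov. It jumps to $1$ at rate $p\theta/t$ and to $0$ at rate $q\theta/t$. Let $E_\epsilon$ be the event that $\eta=0$ throughout $[\epsilon,1]$. Before reweighting, its probability given $\eta_\epsilon=0$ is $\epsilon^{p\theta}$. So (2.5), with $w\sim{\rm Beta}(p\theta,q\theta)$, gives

$$\mathbb Q_m(E_\epsilon)=\epsilon^{p\theta}\,\frac{\mathbb E[(1-w)e^{-m\epsilon w}]}{\mathbb E[e^{-mw}]}.$$

The two expectations are asymptotic to $C(m\epsilon)^{-p\theta}$ and $Cm^{-p\theta}$, with the same constant $C$. Thus $\mathbb Q_m(E_\epsilon)\to1$.

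Now condition $\mathbb Q_m$ on $E_\epsilon$. By symmetry, $S_\epsilon$ is uniform among the $p$-subsets of $\{1,\dots,N-1\}$. The total rate of the forbidden jumps does not depend on the state, so on $[\epsilon,1]$ the conditioned process is exactly the $(p,q-1)$ process. The interval $(0,\epsilon)$ contributes at most $\epsilon\sum_f|b_f|$ to the exponent. Let $m\to\infty$ and then $\epsilon\to0$. ∎

Suppose that $(p,q)$ is admissible and $q\ge2$. As a function of $B\in H_{N-1}$, the ratio in (3.1) is the Laplace transform of the upper left corner of $X$, under the law reweighted by $e^{-mX_{NN}}$. These transforms converge everywhere to a finite limit. By the continuity theorem for Laplace transforms, $(p,q-1)$ is admissible.

By (2.2) we may lower $p$ in the same way. Hence admissibility of $(n,n)$ implies admissibility of $(1,n)$.

### 3.2 The Wallach Set

We use Gindikin's theorem [20, Theorem VII.3.1]. For $\theta>0$, the function $\det(1-B)^{-\theta}$ on $\{B\in H_N:B<1\}$ is the Laplace transform of a probability measure if and only if

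$$2\theta/\delta\in\{1,\dots,N-1\}\cup(N-1,\infty). \tag{3.2}$$

Here and below, the determinant of a Hermitian matrix over $\mathbb F$ is the product of its eigenvalues.

Let $(1,n)$ be admissible, so that $N=n+1$. Let $R$ be a Gamma variable of shape $N\theta$, independent of $X$ and of the vector $w$ in (2.6). The $Rw_f$ are independent Gamma variables of shape $\theta$, so

$$\mathbb E\,e^{(B,RX)}=\mathbb E\,e^{R\,b\cdot w}=\det(1-B)^{-\theta}.$$

Thus (3.2) holds. Since $2\theta/\delta=\beta_D/\beta$, this is (1.6).

Conversely, assume (3.2) and let $W$ have Laplace transform $\det(1-B)^{-\theta}$. Then $W/{\rm tr}\,W$ has a conjugation invariant law, and its diagonal is Dirichlet distributed as in (2.6). So $(1,n)$ is admissible. The case $n=1$ completes the proof of Theorem 2.

## 4 Effective Theory with $k$ Goldstone Fields

In this section we prove Theorem 1. We pass a differential equation along the chain (1.4), and each link raises a weight in the equation by $x$. When the weight reaches $1$, the equation closes on the principal minors of the last projector and becomes (2.3).

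### 4.1 Coset Geometry

Let $\mathcal G\subset H_N$ be the manifold of rank $p$ projectors, with the induced metric. It is compact and connected. Its Laplacian $\Delta$ is the Casimir operator of the unitary group of $\mathbb F^N$.

Write $P=UU^*$, where $U$ is an $N\times p$ matrix with $U^*U=1$. For a square matrix $A$ put $|A|^2=\det A^*A$. This quantity is multiplicative and is unchanged by $A\mapsto A^*$. The overlap is

$$c(P,P')=|U^*U'|^2=\det(U^*P'U).$$

For $y\ge0$ define the Markov operator

$$K_yf(P)=\frac{\int dP'\,c(P,P')^yf(P')}{\int dP'\,c(P,P')^y}. \tag{4.1}$$

The denominator does not depend on $P$. Since $K_y$ commutes with the unitary group, it preserves smooth functions and commutes with $\Delta$.

Fix $B\in H_N$. Put $\zeta(P)=(B,P)$ and let $\xi=\nabla\zeta\cdot\nabla$. We need the following operator and its adjoint, in which $(\Delta\zeta)$ acts by multiplication:

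$$D_y=\Delta+t(\xi+2y\zeta),\qquad D_y^\dagger=\Delta+t\big(-\xi-(\Delta\zeta)+2y\zeta\big).$$

**Lemma 3.** *On smooth functions,*

$$D_y^\dagger\,e^{t\zeta}=e^{t\zeta}D_y,\qquad D_yK_y=K_yD_y^\dagger. \tag{4.2}$$

*Proof.* We have

$$e^{-t\zeta}\Delta e^{t\zeta}=\Delta+2t\xi+t(\Delta\zeta)+t^2|\nabla\zeta|^2,\qquad e^{-t\zeta}\xi e^{t\zeta}=\xi+t|\nabla\zeta|^2 .$$

These give the first identity.

The second identity is the infinitesimal form of the known intertwining property of the cosine transform [17]. We include the argument. Let $\phi_s(P)$ be the projector onto the range of $e^{sB}P$. Then

$$\partial_s\phi_s(P)\big|_{s=0}=PB(1-P)+(1-P)BP.$$

This is the tangential part of $B$, which is $\nabla\zeta$. So $\phi_s$ is the flow of $\xi$, and its Jacobian is $1+s\Delta\zeta+O(s^2)$.

Put $j_s(P)=\det(U^*e^{2sB}U)=1+2s\zeta(P)+O(s^2)$. Then

$$j_s(P)\,c(\phi_sP,P')=|U^*e^{sB}U'|^2=j_s(P')\,c(P,\phi_sP'). \tag{4.3}$$

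Raise (4.3) to the power $y$ and integrate against $f(P')$. On the right, take $\phi_sP'$ as the new integration variable, so that the kernel $c^y$ no longer depends on $s$. Differentiating at $s=0$ gives

$$(\xi+2y\zeta)K_yf=K_y\big(-\xi-(\Delta\zeta)+2y\zeta\big)f.$$

Combine this with $\Delta K_y=K_y\Delta$. ∎

Now let $B={\rm diag}(b)$. Let $P_S$ be the coordinate projector of the set $S$, and let $f_S(P)=c(P_S,P)$ be the corresponding principal minor of $P$.

**Lemma 4.** *We have $\sum_Sf_S=1$ and*

$$D_1f_S=\delta\sum_{S'\sim S}(f_{S'}-f_S)+2t\,b(S)f_S. \tag{4.4}$$

*Proof.* The flow fixes $P_S$. Differentiating (4.3) with $P=P_S$ gives $(\xi+2\zeta)f_S=2b(S)f_S$.

Since $c$ is smooth and invariant, the Casimir operator acts equally on its two arguments. We may therefore compute $\Delta f_S(P)$ in the first argument, at $P_S$.

Take $i\in S$, $j\notin S$, and $\varepsilon$ in the standard real basis of $\mathbb F$. Replace the vector $e_i$ in the range of $P_S$ by $e_i\cos\vartheta+e_j\varepsilon\sin\vartheta$. This gives $\delta pq=\dim\mathcal G$ mutually orthogonal geodesics through $P_S$, each of speed $\sqrt2$.

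Along such a geodesic, the overlap with $P$ is the Gram determinant of the images under $P$ of the $p$ basis vectors. A Gram determinant is a real quadratic form in each vector. With $S'=S\cup\{j\}\setminus\{i\}$, the overlap is therefore

$$f_S(P)\cos^2\vartheta+f_{S'}(P)\sin^2\vartheta+C\sin\vartheta\cos\vartheta,$$

where $C$ does not depend on $\vartheta$. Its second derivative in arc length at $\vartheta=0$ is $f_{S'}-f_S$. Summing over the geodesics proves (4.4).

It also shows that $\sum_Sf_S$ is harmonic, and hence constant. Its value at a coordinate projector is $1$. ∎

### 4.2 The Chain

For $x>0$ define functions of $(t,P)$ by

$$v_0=1,\qquad u_{a}=e^{t\zeta}v_{a-1},\qquad v_a=K_{ax}u_a\qquad(a\geq1).$$

By (1.4), for every smooth $f$,

$$\int dP\,f\,u_k=\int d\mu_{k,x}\ f(P_k)\,e^{t\sum_a\zeta(P_a)}. \tag{4.5}$$

We claim that

$$2x\,t\partial_tu_a=D_{ax}^\dagger u_a,\qquad 2x\,t\partial_tv_a=D_{ax}v_a. \tag{4.6}$$

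The second equation holds for $a=0$, where both sides vanish. If it holds for $a-1$, then the first identity in (4.2) gives

$$2x\,t\partial_tu_a=2xt\zeta\,u_a+e^{t\zeta}D_{(a-1)x}v_{a-1}=\big(2xt\zeta+D^\dagger_{(a-1)x}\big)u_a=D^\dagger_{ax}u_a .$$

Applying $K_{ax}$ and the second identity in (4.2) gives the equation for $v_a$. This proves (4.6).

Now set $x=1/k$, so that $u_k$ satisfies the equation with $D_1^\dagger$. Put $\Psi_S(t)=\int dP\,f_Su_k$. These functions are entire in $t$. By symmetry and Lemma 4, $\Psi_S(0)=\binom Np^{-1}$. Equations (4.4) and (4.6) give

$$t\Psi_S'=t\,k\,b(S)\Psi_S+\frac{k\delta}2(\mathcal A\Psi)_S .$$

This is (2.3) with $\theta=k\delta/2$ and with $kb$ in place of $b$. By uniqueness, (4.5) and $\sum_Sf_S=1$,

$$F^{k\delta/2}_{p,q}(kb)=\int d\mu_{k,1/k}\ e^{(B,\,P_1+\dots+P_k)}. \tag{4.7}$$

The measure is invariant under simultaneous conjugation, so (4.7) holds for every $B\in H_N$ with eigenvalues $b$. Take $p=q=n$ and $B=2\mathcal M/k$, and use (2.4). This proves Theorem 1.

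### 4.3 Examples

For $k=1$, formula (1.5) is (1.1) and its real and quaternionic analogues.

As a check at $k=2$, take $\mathbb F=\mathbb C$ and $n=1$. Then $\Gamma_1,\Gamma_2$ are unit vectors in $\mathbb R^3$, and $c(P_1,P_2)=r^2$, where $r$ is the length of their average. For independent vectors $r$ has law $2r\,dr$. The coupling $c^{1/2}$ changes this to $3r^2dr$, so the condensate is uniform in the unit ball. This is the projection of the uniform measure on $S^4=\mathbb HP^1$, the Goldstone manifold for $\beta=1$.

For $k\ge2$ the measure $\mu_{k,1/k}$ has full support, so ${\rm tr}\,\Sigma^2$ is not constant. The vacua then do not form a single flavour orbit. Thus the Coleman–Witten hypothesis of no accidental degeneracy [21], which is assumed in [1], selects $k=1$ among the condensates (1.5).

The integer $k$ has a simple meaning when there are many flavours.

**Corollary.** *Fix $k\ge2$ and $\beta=\beta_D/k$. As $n\to\infty$, the eigenvalue distribution of $k\Sigma$ converges weakly in probability to the spectral measure of the $k$-regular tree,*

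$$\frac{k\sqrt{4(k-1)-s^2}}{2\pi(k^2-s^2)}\,ds,\qquad|s|<2\sqrt{k-1}.$$

*Proof.* First let the $\Gamma_a$ be independent and uniform. They are asymptotically free [22]. The expected normalized moments of their sum therefore converge to those of a sum of $k$ free symmetric signs, which is Kesten's law displayed above.

Each normalized moment is $O(N^{-1/2})$-Lipschitz in the Hilbert–Schmidt metric. Concentration on the classical compact groups [23, section 4.4] bounds the probability of a fixed deviation by $2e^{-CN^2}$.

For $0<y<1$ we have $c\le c^y\le1$. By Lemma 4, $\int dP'\,c(P,P')=\binom Nn^{-1}$. So the density of $\mu_{k,1/k}$ with respect to the product measure is at most $2^{N(k-1)}$, and the deviation probabilities still tend to zero. ∎

## 5 Degenerate Spectra and Spectral Correlation Functions

In this section $\mathbb F=\mathbb C$. The kernel $c^y$ is then integrable for all $y>-1$ (see appendix A), so $\mu_{k,-1/k}$ is a probability measure.

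### 5.1 The Dual Chain

Let $C^{(\alpha)}_\kappa$ be the Jack symmetric functions, written as polynomials in the power sums $t_r$ and normalized by $\sum_{|\kappa|=m}C^{(\alpha)}_\kappa=t_1^m$. We use two known facts.

First, $G_L$ is the Jack polynomial of shape $(L^p)$ and parameter $\alpha=1/\theta$ [6, eq. (4.7)]. Its scaling limit [7, section 4] is

$$F^\theta_{p,q}(b)=\sum_{\kappa}\ \prod_{(i,j)\in\kappa}\frac{p\theta+j-1-\theta(i-1)}{N\theta+j-1-\theta(i-1)}\ \frac{C^{(1/\theta)}_\kappa(b)}{|\kappa|!}. \tag{5.1}$$

The sum is over partitions with at most $p$ rows; the numerator vanishes for all others.

Second, Macdonald's duality [24, VI (10.6)] reads in this normalization

$$C_\kappa^{(1/k)}\big[(-1)^{r-1}t_r\big]=k^{-|\kappa|}\,C^{(k)}_{\kappa'}\big[kt_r\big],$$

where the brackets list the power sums and $\kappa'$ is the transposed partition.

For $x=\pm1/k$, consider the part of degree $m$ in $B$ of $\int d\mu_{k,x}\,e^{{\rm tr}\,B(P_1+\dots+P_k)}$. In appendix A we show that it is a polynomial $R_m(x;p,N;t_r)$ in $t_r={\rm tr}\,B^r$, with coefficients rational in $p$ and $N$. It is evaluated at integers $N>p\geq1$ by substituting first $p$ and then $N$. We also show that

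$$R_m(-x;p,N;t_r)=R_m\big(x;-p,-N;(-1)^{r-1}t_r\big). \tag{5.2}$$

By (4.7), $R_m(1/k;p,N;t_r)$ is $k^m$ times the degree $m$ part of (5.1) with $\theta=k$. This holds for all integers $N>p\ge m$, where $t_1,\dots,t_m$ are algebraically independent. It is therefore an identity of rational functions, with the sum taken over all partitions of $m$.

Apply (5.2) and Macdonald's duality, and rename $\kappa'$ as $\kappa$. This gives

$$R_m(-1/k;p,N;t_r)=\sum_{|\kappa|=m}\ \prod_{(i,j)\in\kappa}\frac{p+j-1-(i-1)/k}{N+j-1-(i-1)/k}\ \frac{C_\kappa^{(k)}[kt_r]}{m!}.$$

Substituting the integer $p$ removes the partitions with more than $pk$ rows. The remaining denominators are positive for $N>p$. The numbers $kt_r$ are the power sums of $B\otimes1_k$. Comparing with (5.1), we find

$$F^{1/k}_{pk,qk}(b\otimes1_k)=\int d\mu_{k,-1/k}\ e^{{\rm tr}\,B(P_1+\dots+P_k)} .$$

Take $p=q=n$ and $B=2\mathcal M$, and use (2.4). This proves Theorem 3.

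### 5.2 Spectral Correlators

In [1] the $\ell$-point function at $\beta=2$ is related to a partition function with $2\ell$ additional quarks of imaginary mass. The corresponding reduction for even β is due to Forrester [9]. Combined with (1.7), it gives the microscopic correlators of the ensemble with $\beta=2k$:

$$\rho_\ell(u_1,\dots,u_\ell)=A_{k,\ell}\prod_{i<j}(u_i-u_j)^{2k}\int d\mu_{k,-1/k}\ e^{\,i\,{\rm tr}\,\mathcal U(\Gamma_1+\dots+\Gamma_k)}. \tag{5.3}$$

Here $\mathcal U={\rm diag}(u_1,u_1,\dots,u_\ell,u_\ell)$, the chain lives on $U(2\ell)/U(\ell)\times U(\ell)$, and

$$A_{k,\ell}=\Big(\frac{k!}{\pi}\Big)^{\ell}(2k)^{k\ell(\ell-1)}\prod_{j=0}^{\ell-1}\frac{(kj)!}{(kj+k\ell)!}.$$

To derive (5.3), take $L+\ell$ angles. Dyson's normalization constant for $L$ angles is $(2\pi)^L(kL)!/k!^L$. So the $\ell$-point function is

$$\frac{(L+\ell)!}{(2\pi)^\ell L!}\ \frac{k!^\ell(kL)!}{(kL+k\ell)!}\ \prod_{i<j}|e^{i\varphi_i}-e^{i\varphi_j}|^{2k}\ \Big\langle\prod_{j=1}^\ell|\Phi(e^{i\varphi_j})|^{2k}\Big\rangle,$$

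where $\Phi$ and the average refer to the ensemble of size $L$.

Put $\varphi_j=2u_j/L$. By Lemma 1, the average divided by its value at $u=0$ tends to $Z^{2k}_{2k\ell}(i\,\mathcal U\otimes1_k)$. This is given by the analytic continuation of (1.7). The value at $u=0$ is [6, eq. (4.9)]

$$\big\langle|\Phi(1)|^{2k\ell}\big\rangle\sim L^{k\ell^2}\prod_{i=1}^{k\ell}\frac{\Gamma(i/k)}{\Gamma(\ell+i/k)}=(kL)^{k\ell^2}\prod_{j=0}^{\ell-1}\frac{(kj)!}{(kj+k\ell)!}.$$

With the Jacobian $(2/L)^\ell$, the powers of $L$ cancel and (5.3) follows.

Expressions for these correlators at every β, in terms of stochastic zeta functions, are given by Assiotis and Najnudel [11]. Formula (5.3) is restricted to even β, but it is a finite-dimensional integral over copies of the Goldstone manifold of QCD$_3$ itself.

## Appendix A  Negative Flavour Duality

In this appendix we prove the properties of $R_m$ used in section 5.1. The argument is an instance of the negative dimension symmetry of the unitary group [25].

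**Moments of one step.** Fix $P=UU^*$ and $y>-1$. Let $Y$ be a complex $N\times p$ matrix with density proportional to

$$e^{-{\rm tr}\,Y^*Y}\det(Y^*PY)^y .$$

This is integrable, because under the Gaussian measure $\det(Y^*PY)$ is a product of independent Gamma variables of shapes $1,\dots,p$.

Write $Y=VW^{1/2}$ with $W=Y^*Y$, and put $P'=VV^*$. Then $\det(Y^*PY)=c(P,P')\det W$. It follows that $c^y$ is integrable and that $P'$ has the transition law (4.1). Moreover $W$ is independent of $V$, with $\mathbb Ee^{{\rm tr}\,AW}=\det(1-A)^{-(N+y)}$.

Let $\#\sigma$ be the number of cycles of $\sigma\in\mathfrak S_r$, and let $\Pi_s=\sum_\sigma s^{\#\sigma}\sigma$ act on tensors by permuting factors. Expanding the last transform gives $\mathbb EW^{\otimes r}=\Pi_{N+y}$. Hence

$$\mathbb E(YY^*)^{\otimes r}=\Pi_{N+y}\ \mathbb EP'^{\otimes r}. \tag{A.1}$$

On the other hand, for small Hermitian $A$, a change of Gaussian covariance gives

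$$\mathbb Ee^{{\rm tr}\,AYY^*}=\det(1-A)^{-p}\,\det\big(1+PA(1-A)^{-1}\big)^y .$$

The logarithm of the right-hand side is a series of single traces. Its coefficients are linear forms in $(p,y)$ and do not depend on $N$. Passing from cumulants to moments, we obtain

$$\mathbb E(YY^*)^{\otimes r}=\sum_{\sigma\in\mathfrak S_r}\ \sum_{e\in\{0,1\}^r}h_{\sigma,e}(p,y)\ \sigma\,P^{e_1}\otimes\dots\otimes P^{e_r}. \tag{A.2}$$

Here $h_{\sigma,e}$ is a homogeneous polynomial of degree $\#\sigma$.

The central element $\Pi_s$ acts in the irreducible representation $\kappa$ by $\prod_{(i,j)\in\kappa}(s+j-i)$. It is therefore invertible when $s$ is not an integer. For non-integer $y$, (A.1) and (A.2) give

$$\mathbb EP'^{\otimes r}=\sum_{\sigma,e}g_{\sigma,e}(p,N,y)\ \sigma\,P^{e_1}\otimes\dots\otimes P^{e_r}. \tag{A.3}$$

The coefficients $g_{\sigma,e}$ are rational, with poles only where $N+y$ is an integer.

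We have $(-1)^{\#\sigma}=(-1)^r{\rm sgn}\,\sigma$. So reversing the signs of $p,N,y$ multiplies the coefficient of $\sigma$ by $(-1)^r{\rm sgn}\,\sigma$, both in (A.2) and in $\Pi_{N+y}^{-1}$. Consequently

$$g_{\sigma,e}(-p,-N,-y)={\rm sgn}(\sigma)\,g_{\sigma,e}(p,N,y). \tag{A.4}$$

For $y=0$, (A.3) reads $\mathbb EP'^{\otimes r}=\Pi_N^{-1}\Pi_p$. This is valid at all integers $N>p$, provided $p$ is substituted first. Indeed, both $\Pi_p$ and $P'^{\otimes r}$ vanish on the components $\kappa$ with more than $p$ rows, and $\Pi_N$ is invertible on the others.

**The involution.** Let $\mathcal T$ be the polynomial algebra over $\mathbb R(p,N)$ generated by symbols $\tau(w)$, one for each non-empty cyclic word $w$ in the letters $B$ and $P$. Put $\tau(\emptyset)=N$. We evaluate $\tau$ as the trace, and we impose no relations. Let $\iota$ be the ring involution

$$p\mapsto-p,\qquad N\mapsto-N,\qquad\tau(w)\mapsto-\tau(w).$$

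For each monomial $f$ of degree $r$ in $P$, fix a presentation

$$f=f_0\ {\rm tr}\big[\pi\,(B^{m_1}\otimes\dots\otimes B^{m_r})\,P^{\otimes r}\big].$$

Here $\pi\in\mathfrak S_r$, $m_i\ge0$, and $f_0$ does not involve $P$. The tensor trace stands for a product of $\#\pi$ symbols $\tau$.

Define a linear operator $\widehat K_y$ on $\mathcal T$ by replacing $P^{\otimes r}$ with the right-hand side of (A.3). On evaluation it gives $K_yf$. The term $(\sigma,e)$ is $f_0$ times a product of $\#(\pi\sigma)$ symbols, possibly including $\tau(\emptyset)$. Since $(-1)^{\#(\pi\sigma)}=(-1)^{\#\pi}{\rm sgn}\,\sigma$, equation (A.4) gives

$$\iota\,\widehat K_y=\widehat K_{-y}\,\iota. \tag{A.5}$$

Let $\zeta=\tau(BP)$ and $x=\pm1/k$. Define $R_m(x)$ to be the part of degree $m$ in $B$ of

$$\widehat K_0\,e^{\zeta}\,\widehat K_x\,e^{\zeta}\,\widehat K_{2x}\cdots e^{\zeta}\,\widehat K_{(k-1)x}\,e^{\zeta}.$$

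The operator $\widehat K_0$ removes the letter $P$, so $R_m(x)$ is a polynomial in the $t_r=\tau(B^r)$. The numbers $x,\dots,(k-1)x$ are non-integers greater than $-1$. Therefore $R_m(x)$ can be evaluated at all integers $N>p\ge1$, with $p$ substituted first. Its value is the degree $m$ part of the chain integral.

Finally $\iota\zeta=-\zeta$, so (A.5) gives $\iota R_m(x)=(-1)^mR_m(-x)$. The polynomial $R_m$ is homogeneous of degree $m$ when $t_r$ has degree $r$. This proves (5.2).
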